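\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\title{A dichotomy theorem for assortment optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{bst2026} solved the assortment problem under the perception-adjusted Luce model (PALM) with a fixed number of levels by showing that a continuous refinement of the problem is exact. They asked which other choice models can be treated in this way. We show that, in a large class, the answer is every tractable one. The class consists of the models in which a product can be split into copies without changing demand, and in which products interact through finitely many aggregates. It contains the PALM and the nested, cross-nested and latent class logit models. For each such model, either the refinement is exact and an optimal assortment lies in a list computable in polynomial time, or the assortment problem is NP-hard. No functional form, smoothness or regularity is assumed. In particular, unless $\mathrm{P}=\mathrm{NP}$, a model with Luce choice within a fixed number of levels is tractable if and only if revenue ordering by level is always optimal. We then locate the boundary in several families. For example, the PALM with level-specific outside options is tractable exactly when these are nondecreasing in the perception order, and it then remains tractable under a cardinality constraint. When the number of levels is part of the input, the PALM itself is NP-hard.
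\end{abstract}

\section{Introduction}
A firm facing the assortment problem must decide which of its products to offer, given a model of how customers choose among them. Whether the best decision can be found efficiently has so far been settled one model at a time, and the answers follow a pattern. Under the multinomial logit model (MNL) it is optimal to offer all products above a revenue threshold \citep{talluri2004}. Under the standard nested logit model it is optimal to use one threshold per nest \citep{davis2014}. When these models are modified so that thresholds fail, for instance by adding a second customer class or a dissimilarity parameter above one, the problem turns out to be NP-hard \citep{rstt2014,davis2014}.

A recent addition to the tractable side is the perception-adjusted Luce model (PALM) of \citet{echenique2018}. Confirming a conjecture of \citet{flores2019}, \citet{bst2026} proved that one threshold per perception level is optimal. Their proof passes through the \emph{refined} assortment problem, in which the firm may lower the utility of each product continuously, and shows that this freedom has no value. We then say that the model is \emph{exact}. They close by asking for the scope of this approach, and for results under constraints.

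In this paper we show that exactness is necessary for tractability as well as sufficient. We consider \emph{divisible} choice models, in which splitting a product into two copies that share its utility merely splits its demand. If such a model is not exact on even one instance, then its assortment problem is NP-hard. If it is exact, and products interact through a fixed number of aggregates, then a single polynomial-time algorithm, which never looks at the choice probabilities, lists a set of assortments containing an optimal one. For models with Luce choice within a fixed number of levels, exactness is equivalent to the optimality of revenue ordering by level. The pattern above is therefore forced: when thresholds fail for such a model, no other efficient method can take their place.

The theorem reduces a question of computational complexity to a question of calculus, and we use it to classify several families.
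\begin{itemize}
\item The PALM with an outside option $z_i$ at level $i$ is tractable if and only if $z_1\le\dots\le z_k$. The PALM, where all $z_i$ are equal, lies on the boundary. The tractable cases remain so under a cardinality constraint.
\item An MNL whose outside option is a function of the total utility offered is tractable if and only if that function is concave.
\item Among regular, scale-invariant models that treat all levels and the outside option symmetrically, only the nested logit model is tractable.
\item With two latent classes, every nontrivial form of taste heterogeneity is hard. In contrast, the cross-nested logit model with fixed nests is tractable when the allocations of the products to the nests differ by a bounded factor.
\end{itemize}

\subsection{Related literature}
We first review results for particular choice models, and then the general results closest to ours.

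\paragraph{Related results: particular choice models}
\citet{davis2014} showed that the nested logit problem is polynomial when the dissimilarity parameters are at most one and customers always buy in the nest they select, and that it is NP-hard when either condition is dropped. Hardness is also known for mixtures of two MNL models \citep{rstt2014}, for an MNL with an exponentially growing outside option \citep{goutam2019}, and for the cross-nested logit model \citep{lemai2023}. These are reductions from \textsc{Partition}, each tailored to one formula. We keep their basic idea of encoding numbers as utilities, but we have no formula to work with. Our treatment of cardinality constraints uses the candidate sets of \citet{rss2010}, which \citet{gallego2014} applied to the nested logit model.

\paragraph{Related results: general conditions}
\citet{talluri2004} characterized the choice models for which nesting by fare order is optimal, without drawing conclusions about complexity. The refined problem is due to \citet{bfg2021}, who observed that refinement has no value when the optimal revenue is monotone in the utilities. We know of no earlier theorem that derives hardness from a refinement gap for a general class of choice models. The closest result in spirit comes from constraint satisfaction: \citet{thapper2016} proved that a finite-valued constraint language is either solved by its basic linear relaxation or is NP-hard. Our proofs borrow the enumeration of zonotope vertices from \citet{onn2004} and the idea of isolating an optimum by perturbation from \citet{mvv1987}. The combination of first- and second-order conditions in Section~\ref{sec:boundary} follows \citet{bst2026}.

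\subsection{Paper outline and proof strategy}
Section~\ref{sec:model} defines divisible models and shows that any failure of exactness can be attributed to a single product whose best utility is fractional. Section~\ref{sec:main} proves the dichotomy. For hardness, we cut that product into pieces whose utilities encode a \textsc{Subset Sum} instance. The difficulty is that the best fractional utility is unknown and need not be unique. We make it unique by a two-parameter perturbation of the revenues, and we find both the perturbation and the optimum by calling the hypothetical assortment algorithm itself. Section~\ref{sec:boundary} contains the classifications, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Assortment Optimization under Divisible Choice Models}\label{sec:model}
This section introduces the class of models and the two optimization problems, and gives several equivalent forms of exactness.

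\subsection{Traditional assortment optimization under divisible models}
Let $\Theta$ be a set of product \emph{types}, possibly infinite. An instance is a set $X$ of $n$ products, where product $g$ has a type $\theta_g\in\Theta$, a utility $u_g>0$ and a revenue $r_g\ge0$. The \emph{state} of an assortment $S\subseteq X$ is the finitely supported vector $x$ with $x_\theta=\sum_{g\in S:\theta_g=\theta}u_g$.

\begin{definition}[Divisible choice model]
A \emph{divisible choice model} assigns to each finitely supported $x\in\R_+^\Theta$ purchase probabilities $\Pi_\theta(x)\ge0$, with $\sum_\theta\Pi_\theta(x)\le1$, such that
\begin{itemize}
\item[(D1)] $\Pi_\theta(x)>0$ if and only if $x_\theta>0$;
\item[(D2)] $\Pi$ is continuous on $\R_+^F$ for each finite $F\subseteq\Theta$.
\end{itemize}
When $S$ is offered, a product $g\in S$ of type $\theta$ is bought with probability $(u_g/x_\theta)\Pi_\theta(x)$.
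\end{definition}

We write $\Rev(S)$ for the expected revenue of $S$ and $\OPT=\max_{S\subseteq X}\Rev(S)$. In the \emph{assortment problem} for $\Pi$, the model is fixed and the input is an instance with rational utilities and revenues.

\begin{definition}[Rank]
A divisible model has \emph{rank} $d$ if there are vectors $v_\theta\in\Q^d$ and a map $\Gamma:\R^d\to\R^d$ such that
\[
 \Pi_\theta(x)=x_\theta\,\langle v_\theta,\Gamma(\xi)\rangle,\qquad\text{where }\xi=\sum_{\theta'}x_{\theta'}v_{\theta'}.
\]
In this case the input also lists the vector $v_g:=v_{\theta_g}$ of each product.
\end{definition}

A \emph{$k$-level model} is a divisible model with $\Theta=\{1,\dots,k\}$. Choice within a level follows the Luce rule, while choice among levels is arbitrary subject to (D1) and (D2). Such a model has rank $k$: take $v_i=e_i$ and $\Gamma_i(x)=\Pi_i(x)/x_i$ for $x_i>0$. With outside option $z>0$, the PALM and the nested logit model are the $k$-level models
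\[
 \Pi_i(x)=\frac{x_i}{D}\prod_{h<i}\Bigl(1-\frac{x_h}{D}\Bigr),\quad D=z+\sum_hx_h,
 \qquad\text{and}\qquad
 \Pi_i(x)=\frac{x_i^{\gamma_i}}{z+\sum_hx_h^{\gamma_h}}.
\]
The latent class MNL with class weights $\lambda_1,\dots,\lambda_d$ and the cross-nested logit model with $d$ nests have rank $d$. Their types are nonzero vectors $v\in\Q_+^d$ and, respectively,
\begin{equation}\label{eq:examples}
 \Gamma_i(\xi)=\frac{\lambda_i}{1+\xi_i}
 \qquad\text{and}\qquad
 \Gamma_i(\xi)=\frac{\xi_i^{\gamma-1}}{z+\sum_h\xi_h^\gamma}\quad(\xi_i>0).
\end{equation}
Mixed logit models with a general mixing distribution are divisible, but need not have finite rank.

Choice probabilities may be irrational, so we use a notion of tractability that does not require comparing real numbers.

\begin{definition}[Tractable and computable models]
A model is \emph{tractable} if it has a \emph{shortlist algorithm}: a polynomial-time algorithm that maps each instance to a list of assortments, at least one of which is optimal. A model is \emph{computable} if, for each finite $F\subseteq\Theta$, the value of $\Pi$ at $x\in\Q_+^F$ can be approximated within $2^{-b}$ in time polynomial in $b$ and the size of $x$.
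\end{definition}

A polynomial-time algorithm for the assortment problem is a shortlist algorithm. Conversely, a shortlist algorithm solves the problem with polynomially many revenue comparisons. All the explicit models in this paper are computable when their parameters are rational.

\subsection{Refined assortment optimization under divisible models}
A \emph{refined decision} is a vector $y$ with $0\le y_g\le u_g$ for all $g$. Its state is given by $x_\theta=\sum_{g:\theta_g=\theta}y_g$, and we set
\[
 \cP_g(y)=\frac{y_g}{x_{\theta_g}}\,\Pi_{\theta_g}(x),\qquad \Rev(y)=\sum_{g\in X}r_g\cP_g(y),
\]
with $\cP_g(y)=0$ when $x_{\theta_g}=0$. Since $0\le\cP_g\le\Pi_{\theta_g}$, conditions (D1) and (D2) make $\cP_g$ continuous, so the refined problem $\max_y\Rev(y)$ has an optimum. Assortments are the decisions with $y_g\in\{0,u_g\}$ for all $g$. A product with $0<y_g<u_g$ is \emph{fractional}.

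\begin{definition}[Exactness]
A model is \emph{exact} if $\max_y\Rev(y)=\OPT$ on every instance.
\end{definition}

Given a finite set of products $B$, a type $\theta$ and a revenue $p_0$, let $\psi(s)$ be the largest revenue obtained by offering a subset of $B$ together with one more product of type $\theta$, revenue $p_0$ and utility $s\ge0$. We say that these data and two numbers $0<s_1<\sigma$ form a \emph{witness} if
\begin{equation}\label{eq:witness}
 \psi(s_1)>\max\{\psi(0),\psi(\sigma)\}.
\end{equation}

\begin{lemma}\label{lem:witness}
For a divisible model, the following are equivalent: (i) the model is exact; (ii) $\OPT$ is always nondecreasing in the utilities; (iii) there is no witness. If there is a witness, there is one with rational data.
\end{lemma}

\begin{proof}
Write $\OPT(u)$ for the optimal revenue at $u\ge0$, ignoring products of utility zero. If $u'\le u$, every assortment for $u'$ is a refined decision for $u$, so (i) implies (ii). Conversely, (ii) gives $\Rev(y)\le\OPT(y)\le\OPT(u)$ for $y\le u$. Monotonicity can be checked one coordinate at a time. As a function of the utility $s$ of one product, $\OPT$ equals $\max\{\psi(0),\psi(s)\}$, where $B$ consists of the other products. This function fails to be nondecreasing exactly when \eqref{eq:witness} holds for some $0<s_1<\sigma$. Finally, \eqref{eq:witness} is a strict inequality between continuous functions of the data.
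\end{proof}

\subsection{From exactness to revenue-ordered assortments and back}
In a $k$-level model, an assortment is \emph{revenue-ordered by level} if, whenever it contains $g$, it contains every product of the same level with revenue at least $r_g$.

\begin{proposition}[Exactness and revenue ordering]\label{prop:order}
For a $k$-level model, the following are equivalent:
\begin{itemize}
\item[(i)] the model is exact;
\item[(ii)] every instance has an optimal assortment that is revenue-ordered by level;
\item[(iii)] every instance with at most $k+2$ products has such an optimal assortment.
\end{itemize}
\end{proposition}

\begin{proof}
Assume (i). Merge products with the same level and revenue by adding their utilities. This does not change the refined optimal value. Hence an optimal assortment $S$ of the merged instance is optimal for both refined problems. Suppose $S$ contains $g$ and omits a product $h$ of the same level with $r_h>r_g$. Moving a little utility from $g$ to $h$ leaves the state unchanged and, by (D1), strictly increases revenue. This is impossible, so (ii) holds. Clearly (ii) implies (iii).

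Now suppose (i) fails and take a witness. Let $T\subseteq B$ attain $\psi(s_1)$. Replace $B$ by $T$, and merge the products of each level into one product, with their total utility and their utility-weighted mean revenue. This preserves $\psi(s_1)$ and does not increase $\psi$ anywhere, so we obtain a witness with $|B|\le k$. Add two products of level $\theta$ and revenue $p_0$, with utilities $s_1$ and $\sigma-s_1$. An assortment that is revenue-ordered by level contains both or neither, so by \eqref{eq:witness} it is not optimal. Thus (iii) fails.
\end{proof}

\section{Exactness and Tractability}\label{sec:main}
We can now state the main result.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\Pi$ be a divisible choice model.
\begin{itemize}
\item[(a)] If $\Pi$ is exact and has rank $d$, then it is tractable. There is a shortlist of $O(n^{2d-1})$ assortments that depends only on the vectors $v_g$ and the revenues $r_g$.
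\item[(b)] If $\Pi$ is not exact, then it is not tractable unless $\mathrm{NP}=\mathrm{RP}$. If in addition $\Pi$ is computable, then it is not tractable unless $\mathrm{P}=\mathrm{NP}$, and its assortment problem is NP-hard under polynomial-time Turing reductions.
\end{itemize}
Part (b) holds even for instances in which all but a constant number of the products have the same type and the same revenue.
\end{theorem}

Together with Proposition~\ref{prop:order}, this gives the following.

\begin{corollary}\label{cor:main}
Suppose $\mathrm{P}\ne\mathrm{NP}$. A computable divisible model of finite rank is tractable if and only if it is exact. A computable $k$-level model is tractable if and only if revenue ordering by level is optimal on all instances with at most $k+2$ products.
\end{corollary}

If a $k$-level model is semialgebraic over $\Q$, the last condition is a first-order sentence about real numbers. By Tarski's theorem, an algorithm can then decide on which side of the dichotomy the model lies. Note also that the shortlist in (a) does not depend on $\Gamma$, so it serves a whole family of exact models whose parameters are part of the input.

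Subsection~\ref{ss:exact} describes the optimal assortments of an exact model. Subsection~\ref{ss:isolate} prepares the reduction, and Subsection~\ref{ss:proof} completes the proof.

\subsection{Optimal assortments of exact models}\label{ss:exact}
Number the products $1,\dots,n$. For $\epsilon>0$, put
\[
 r_g(\epsilon)=r_g+\epsilon^g,\qquad w_g(\epsilon)=\bigl(v_g,\;r_g(\epsilon)v_g\bigr)\in\R^{2d}.
\]

\begin{proposition}\label{prop:halfspace}
Let $\Pi$ be exact and of rank $d$. Every instance has an optimal assortment $S^*$ with the following property. For all small $\epsilon>0$ there is $\alpha\in\R^{2d}$ such that $\langle\alpha,w_g(\epsilon)\rangle$ is positive for $g\in S^*$ and negative for $g\notin S^*$.
\end{proposition}

\begin{proof}
By (D1), distinct assortments have distinct probability vectors. Their revenues under $r(\epsilon)$ are therefore distinct polynomials in $\epsilon$. So one assortment $S^*$ is the unique optimum for all small $\epsilon>0$, and by continuity it is optimal for $r$. Fix such an $\epsilon$ and let $y^*$ be the decision corresponding to $S^*$.

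Every $r'$ in a neighborhood of $r(\epsilon)$ is positive and has $S^*$ as an optimal assortment. By exactness, $\langle r',\cP(y)-\cP(y^*)\rangle\le0$ for all such $r'$ and all refined decisions $y$. If $y$ is optimal under $r(\epsilon)$, this linear function of $r'$ has an interior maximum, so
\begin{equation}\label{eq:sameP}
 \cP(y)=\cP(y^*).
\end{equation}

Let $\chi_g=1$ for $g\in S^*$ and $\chi_g=-1$ otherwise. If no suitable $\alpha$ exists, Gordan's theorem gives a nonzero $\nu\ge0$ with $\sum_g\nu_g\chi_gw_g(\epsilon)=0$. For small $\tau>0$, the vector $y_g=y_g^*-\tau\nu_g\chi_g$ is a refined decision. It has the same aggregate $\xi=\sum_gy_gv_g$ as $y^*$, and the same revenue $\langle\sum_gy_gr_g(\epsilon)v_g,\Gamma(\xi)\rangle$. Hence \eqref{eq:sameP} holds. Take $g$ with $\nu_g>0$. Then $y_g>0$, so $\langle v_g,\Gamma(\xi)\rangle>0$ by (D1), and
\[
 \cP_g(y)-\cP_g(y^*)=(y_g-y_g^*)\langle v_g,\Gamma(\xi)\rangle\ne0.
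\]
This contradicts \eqref{eq:sameP}.
\end{proof}

\subsection{Isolating a fractional optimum}\label{ss:isolate}
In this subsection $\Pi$ is not exact, and we fix a rational witness $(B,\theta,p_0,s_1,\sigma)$. By continuity of $\psi$, we may assume that $s_1/\sigma$ is a dyadic rational, and we can choose rationals $\eta,\kappa>0$, with $\kappa/\sigma<1/3$ dyadic, such that
\begin{equation}\label{eq:ends}
 \psi(s)+\eta<\psi(s_1)\qquad\text{for }s\in[0,2\kappa]\cup[\sigma-\kappa,\sigma].
\end{equation}
Put $h_0=\eta/(1+1/\kappa)$ and $Q=[0,h_0]\times[p_0,p_0+h_0]$. All of these are constants that depend only on the model.

We will add products of type $\theta$ to $B$. The \emph{load} of an assortment is the total utility of the added products that it contains. Suppose it contains $T\subseteq B$, has load $s>0$, and its added products satisfy $\sum u_gr_g=A$. Then its revenue is
\begin{equation}\label{eq:load}
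 F_T(s)+A\,c_T(s),\qquad c_T(s)=\frac{\Pi_\theta(x^T+se_\theta)}{x^T_\theta+s},
\end{equation}
where $x^T$ is the state of $T$ and $F_T(s)$ is the revenue collected from $T$. We have $s\,c_T(s)\le1$. By (D1), (D2) and compactness, there is a rational constant $c_->0$ such that $c_T(s)\ge c_-$ for all $T$ and all $s\in[\kappa,\sigma]$.

Let $\delta=\sigma2^{-b}$, where $b$ is large enough that $\kappa$ and $s_1$ are multiples of $\delta$, and let $G=\{\kappa,\kappa+\delta,\dots,\sigma\}$. For $(a,p)\in Q$, a \emph{grid instance} consists of $B$ and the following added products:
\begin{itemize}
\item an \emph{anchor}, with utility $\kappa$ and revenue $p+a/\kappa$;
\item any number of \emph{pieces}, with revenue $p$, whose utilities are multiples of $\delta$ and sum to at most $\sigma-\kappa$.
\end{itemize}
An \emph{option} is a pair $(T,s)$ with $T\subseteq B$ and $s\in G$. Define
\[
 \ell_{T,s}(a,p)=F_T(s)+(a+ps)\,c_T(s),\qquad V(a,p)=\max_{(T,s)}\ell_{T,s}(a,p).
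\]
By \eqref{eq:load}, $\ell_{T,s}$ is the revenue of an assortment of load $s$ made of $T$, the anchor and some pieces. We call $(a,p)$ \emph{isolating} if all options that attain $V(a,p)$ have the same $s$, and we then denote this value by $s^*$.

\begin{lemma}\label{lem:grid}
Let $(a,p)\in Q$. Every assortment of a grid instance earns at most $V(a,p)$. If $(a,p)$ is isolating, then $2\kappa<s^*<\sigma-\kappa$, and every assortment of a grid instance that earns $V(a,p)$ has load $s^*$.
\end{lemma}

\begin{proof}
The added products have revenues in $[p_0,p_0+\eta]$, and $s_1\in G$. Hence $V(a,p)\ge\psi(s_1)$, and an option or assortment with load $s$ has value at most $\psi(s)+\eta$. By \eqref{eq:ends}, this value is below $V(a,p)$ unless $2\kappa<s<\sigma-\kappa$. An assortment with load in this range has $s\in G$ and $A\in\{ps,a+ps\}$, so it earns at most $\ell_{T,s}(a,p)$. All claims follow.
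\end{proof}

Using powers of two and one remainder, we can form $O(b)$ pieces whose subset sums are exactly the multiples of $\delta$ in $[0,\sigma-\kappa]$. We call the result the \emph{full} grid instance. It realizes every option, so its optimal revenue is $V(a,p)$.

The reason for using two parameters is that the gradient of $\ell_{T,s}$ is $c_T(s)\,(1,s)$. It determines $s$, however irregular $\Pi$ may be.

\begin{lemma}\label{lem:isolate}
A rational point of $Q$ that is isolating with probability at least $1/2$ can be sampled in time polynomial in $b$. If $\Pi$ is computable, an isolating rational point can be found deterministically, in time polynomial in $b$, using calls to a shortlist algorithm on grid instances.
\end{lemma}

\begin{proof}
There are at most $N=2^{|B|+b}$ options. Choose $(a,p)$ uniformly from an equally spaced $N^2\times N^2$ grid in $Q$. For two options with different $s$, the difference of their values is a nonconstant affine function, so it vanishes with probability at most $N^{-2}$. A union bound over the pairs proves the first claim.

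Now let $\Pi$ be computable. We can approximate $V$ at a rational point of $Q$, to polynomially many bits, by running the shortlist algorithm on the full grid instance and evaluating the listed assortments. We use this to find a point at which $V$ is nearly differentiable.

Write $\Delta_hf(t)=f(t-h)-2f(t)+f(t+h)$. Suppose $f$ is $L$-Lipschitz on a rational interval $J$ and can be approximated as above. Given $\epsilon\in(0,1)$, we claim that we can find $t$ and $h>0$ with
\begin{equation}\label{eq:flat}
 [t-h,t+h]\subseteq J\qquad\text{and}\qquad\Delta_hf(t)\le\epsilon h.
\end{equation}
Start with $[t-h,t+h]=J$, so that the ratio $\rho=\Delta_hf(t)/h$ is at most $2L$. The identity
\[
 \Delta_hf(t)=\Delta_{h/2}f(t-h/2)+2\Delta_{h/2}f(t)+\Delta_{h/2}f(t+h/2)
\]
shows that, with step $h/2$, one of the three centers on the right has ratio at most $\rho/2$. From approximate values of $f$ we can select a center with ratio at most $\rho/2+\epsilon/4$. After $m$ such halvings the ratio is at most $2^{1-m}L+\epsilon/2$. So \eqref{eq:flat} holds once $2^m\ge4L/\epsilon$.

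The function $V$ is $(1/\kappa)$-Lipschitz in $a$ and $1$-Lipschitz in $p$. Choose $\epsilon=2^{-O(b)}<1$ with $(1+5\sigma)\epsilon<c_-\delta$. Apply the procedure to $V(\cdot,p_0)$ on $[0,h_0]$ to obtain $a$ and $h$. Then apply it to $V(a,\cdot)$ on $[p_0,p_0+\epsilon h]$ to obtain $p$ and $h'$. All numbers involved have $O(b)$ bits. Since $|p-p_0|\le\epsilon h$, we have
\begin{align*}
 V(a-h,p)-2V(a,p)+V(a+h,p)&\le5\epsilon h,\\
 V(a,p-h')-2V(a,p)+V(a,p+h')&\le\epsilon h'.
\end{align*}
Suppose $(T,s)$ and $(T',s')$ both attain $V(a,p)$, and write $c=c_T(s)$ and $c'=c_{T'}(s')$. Then $V(a+h,p)\ge V(a,p)+hc$ and $V(a-h,p)\ge V(a,p)-hc'$. The first inequality above, and symmetry, give $|c-c'|\le5\epsilon$. In the same way, the second gives $|sc-s'c'|\le\epsilon$. Therefore
\[
 c_-|s-s'|\le|sc-s'c'|+s'|c'-c|\le(1+5\sigma)\epsilon<c_-\delta.
\]
As $s,s'\in G$, we conclude that $s=s'$.
\end{proof}

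\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Call $\chi\in\{-1,1\}^n$ \emph{realizable at $\epsilon$} if some $\alpha$ satisfies $\chi_g\langle\alpha,w_g(\epsilon)\rangle>0$ for all $g$. By Proposition~\ref{prop:halfspace}, it suffices to list the sign vectors that are realizable at all small $\epsilon$.

By Gordan's theorem, $\chi$ fails to be realizable exactly when some minimal linear dependence among the vectors $\chi_gw_g(\epsilon)$ has positive coefficients. By Cramer's rule, this depends only on $\chi$ and the signs of the minors of the matrix with columns $w_g(\epsilon)$. For fixed $d$ there are polynomially many minors, and each is a polynomial in $\epsilon$ of polynomial degree and size. Cauchy's root bound yields a rational $\epsilon_0>0$ of polynomial size such that each minor has constant sign on $(0,\epsilon_0]$. So we may work at $\epsilon_0$.

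The realizable sign vectors correspond to the open cells cut out by $n$ hyperplanes through the origin of $\R^{2d}$. There are at most $2\sum_{i<2d}\binom{n-1}{i}=O(n^{2d-1})$ such cells \citep{cover1965}. We list them by adding one product at a time and testing both extensions of each current sign vector by linear programming.

(b) Suppose $\Pi$ has a shortlist algorithm. Consider a \textsc{Subset Sum} instance with positive integers $\beta_1,\dots,\beta_m$ of sum $W$ and target $0\le t\le W$. Choose $b=O(1+\log W)$ such that $W\delta<\kappa/2$, and obtain $(a,p)$ from Lemma~\ref{lem:isolate}.

First run the algorithm on the full grid instance. Call $s$ a \emph{candidate} if it is the load of a listed assortment and $2\kappa<s<\sigma-\kappa$. For each candidate, form the grid instance whose pieces have utilities
\[
 \delta\beta_1,\ \dots,\ \delta\beta_m\qquad\text{and}\qquad s-\kappa-t\delta.
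\]
We call the last piece the \emph{filler}. These utilities are positive multiples of $\delta$, and their sum is $s-\kappa+(W-t)\delta<\sigma-\kappa$, as required. Run the algorithm on each of these instances. Accept if, in some listed assortment, the selected pieces among the first $m$ satisfy $\sum\beta_i=t$.

The procedure runs in polynomial time and never accepts a no-instance. Suppose that we have a yes-instance and that $(a,p)$ is isolating. By Lemma~\ref{lem:grid}, $s^*$ is a candidate. In the instance built from $s^*$, the anchor, the filler and a solution of the \textsc{Subset Sum} instance have total utility $s^*$. Hence the optimal revenue is $V(a,p)$, and every optimal assortment has load $s^*$. Without the anchor the load is at most $s^*-\kappa+W\delta<s^*$. Without the filler it is at most $\kappa+W\delta<s^*$. So every optimal assortment contains both, and its other pieces have total utility $t\delta$. The procedure therefore accepts.

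The randomized part of Lemma~\ref{lem:isolate} now places \textsc{Subset Sum} in RP. For computable $\Pi$, the deterministic part gives a polynomial-time Turing reduction. In every instance used, all products other than the anchor and those of $B$ have type $\theta$ and a common revenue.
\end{proof}

Continuity at zero cannot be omitted from (D2). With one level and $\Pi(x)=1/(1+x)$ for $x>0$, lowering a utility is profitable, yet the best single product is always an optimal assortment.

\subsection{Cardinality constraints}
All the results so far hold, with the same proofs, if instances may have revenues of either sign, as is natural for profit margins. In that setting a cardinality constraint never moves a $k$-level model across the boundary.

\begin{theorem}[Cardinality constraints]\label{thm:card}
If a $k$-level model is exact for revenues of either sign, then the problem $\max\{\Rev(S):|S|\le C\}$ has a shortlist algorithm that lists $O(n^{3k})$ feasible assortments.
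\end{theorem}

\begin{proof}
Let $S^*$ be optimal, with $C_i$ products in level $i$. We try all $O(n^k)$ vectors $(C_1,\dots,C_k)$ with sum at most $C$. To each set of at most $C_i$ products of level $i$, associate the point $(x,A)=(\sum u_g,\sum u_gr_g)$. Let $\hat A_i$ be the upper concave envelope of these points. Its graph starts at $(0,0)$, and each of its vertices is the only point that maximizes $A-\tau x$ for an open interval of values $\tau$. For given $\tau$, a maximizer consists of up to $C_i$ products with the largest positive values of $u_g(r_g-\tau)$. The order and signs of these values change at only $O(n^2)$ points $\tau$. So we can list $O(n^2)$ sets that represent all vertices.

Form an auxiliary instance with one product of level $i$ for each edge of $\hat A_i$. Its utility is the horizontal length of the edge and its revenue is the slope. Filling these products from left to right up to the state of $S^*$ is a refined decision that earns at least $\Rev(S^*)$. By exactness and Proposition~\ref{prop:order}, some auxiliary assortment that is revenue-ordered by level does at least as well. It selects one vertex in each level. The union of the corresponding sets is feasible and has the same revenue.
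\end{proof}

\section{Locating the Boundary}\label{sec:boundary}
By Theorem~\ref{thm:main}, it remains only to decide which models are exact. Each exact model below is tractable for a fixed number of levels or nests. Each inexact one is hard in the sense of Theorem~\ref{thm:main}(b), with its parameters held fixed.

\subsection{The PALM with level-specific outside options}
Let the outside option have utility $z_i>0$ while the customer examines level $i$:
\begin{equation}\label{eq:palm}
 \Pi_i(x)=q_i\prod_{h<i}(1-q_h),\qquad q_i=\frac{x_i}{D_i},\qquad D_i=z_i+\sum_{h=1}^kx_h.
\end{equation}
\citet{bst2026} proved exactness when all $z_i$ are equal and revenues are nonnegative.

\begin{theorem}\label{thm:palm}
The model \eqref{eq:palm} is exact if and only if $z_1\le\dots\le z_k$. In that case it is exact for revenues of either sign. In particular, for fixed $k$, the cardinality-constrained assortment problem under the PALM is solvable in polynomial time.
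\end{theorem}

\begin{proof}
Suppose $z_i>z_j$ for some $i<j$. Take a product of level $i$ with utility $\epsilon$ and revenue $1/\epsilon$, and a product of level $j$ with utility $2$ and revenue $p>0$. As $\epsilon\to0$, the revenue from the first product together with $s$ units of the second tends to
\[
 f(s)=\frac1{z_i+s}+\frac{ps}{z_j+s},\qquad\text{where}\qquad
 (z_i+s)^2f'(s)=pz_j\Bigl(\frac{z_i+s}{z_j+s}\Bigr)^2-1.
\]
The last expression is strictly decreasing. Choose $p$ with $f'(1)=0$. Then $f(1)>\max\{f(0),f(2)\}$, and the second product alone earns less than $f(2)$. So exactness fails for small $\epsilon$.

Now let $z_1\le\dots\le z_k$. Take a refined optimum with as few fractional products as possible. We may assume that its value is positive, since otherwise the empty assortment is optimal. Delete the levels with $x_i=0$. Let $A_i=\sum_{\theta_g=i}y_gr_g$, and define
\[
 \omega_i=\frac1{D_i},\quad o_i=\frac{q_i}{1-q_i},\quad c_i=\prod_{h<i}(1-q_h),\quad
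 V_i=\omega_iA_i+(1-q_i)V_{i+1},\quad V_{k+1}=0.
\]
Then $\Rev=V_1$. Put $m_i=c_i(V_i-V_{i+1})$ and $\Lambda=\sum_i\omega_im_i$.

\emph{First-order conditions.} Multiplying the pair $(\omega_iA_i,q_i)$ by $1+\tau$ changes $V_1$ by $\tau m_i$. Scaling the selected utilities of level $i$ by $1-\tau$ also lowers every $D_h$ by $\tau x_i$, so it changes $V_1$ by $\tau(x_i\Lambda-m_i)+O(\tau^2)$. Optimality gives
\begin{equation}\label{eq:kkt}
 \omega_im_i\ge q_i\Lambda\qquad\text{for all }i.
\end{equation}
Summing and using $\sum_iq_i<1$, we get $\Lambda\ge0$, and hence $m_i\ge0$ for all $i$. Since $\sum_im_i/c_i=V_1>0$, in fact $\Lambda>0$, and so every $m_i$ is positive. Rearranging \eqref{eq:kkt} gives
\begin{equation}\label{eq:kkt2}
 \omega_im_i\ge o_i\sum_{h\ne i}\omega_hm_h.
\end{equation}

\emph{Second-order conditions.} Suppose a product of level $j$ and revenue $p$ is fractional, and change its selected utility by $\delta$. Holding the quantities above at their optimal values, the new continuation values satisfy
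\begin{align*}
 V_i(\delta)&=V_{i+1}(\delta)+\frac{\omega_iA_i-q_iV_{i+1}(\delta)}{1+\omega_i\delta}\qquad(i\ne j),\\
 (1+\omega_j\delta)V_j(\delta)&=\omega_j(A_j+p\delta)+(1-q_j)V_{j+1}(\delta).
\end{align*}
Write $c_iV_i(\delta)=c_iV_i+E_i\delta+H_i\delta^2+O(\delta^3)$. Comparing coefficients, for $i\ne j$ we obtain
\[
 E_i=E_{i+1}-\omega_im_i,\qquad H_i=H_{i+1}+\omega_i^2m_i+\omega_io_iE_{i+1},
\]
while $H_j=H_{j+1}-\omega_jE_j$. Stationarity gives $E_1=0$, and $E_{k+1}=H_{k+1}=0$. Hence $E_i=\sum_{h<i}\omega_hm_h$ for $i\le j$ and $E_i=-\sum_{h\ge i}\omega_hm_h$ for $i>j$. Therefore
\[
 H_1=\sum_{i<j}\omega_i\Bigl[(\omega_i-\omega_j)m_i+o_i\sum_{h\le i}\omega_hm_h\Bigr]
    +\sum_{i>j}\omega_i\Bigl[\omega_im_i-o_i\sum_{h>i}\omega_hm_h\Bigr].
\]
Each bracket in the first sum is positive because $\omega_i\ge\omega_j$. Each bracket in the second is at least $o_i\omega_jm_j>0$ by \eqref{eq:kkt2}. If two or more levels remain, then $H_1>0$, contradicting optimality. If one level remains, the revenue is a linear-fractional function of $\delta$ with a stationary point, so it is constant. We can then offer the product in full, contradicting the choice of the optimum. Thus no product is fractional. The last claim follows from Theorem~\ref{thm:card}.
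\end{proof}

\subsection{One-level models and symmetric models}
Every one-level model can be written as $\Pi(x)=x/(x+z(x))$ for $x>0$, with $z(x)\ge0$. It is an MNL whose outside option depends on the total utility offered.

\begin{theorem}\label{thm:one}
A one-level model is exact if and only if $z$ is concave on $(0,\infty)$.
\end{theorem}

\begin{proof}
Let $D(x)=x+z(x)$ for $x>0$ and $D(0)=0$. If $z$ is concave, then so is $D$ on $[0,\infty)$. The function $y\mapsto\sum_gr_gy_g-\OPT\cdot D(\sum_gy_g)$ is then convex. It is nonpositive at all assortments, and hence at all refined decisions. So the model is exact.

Conversely, assume exactness. By Proposition~\ref{prop:order}, no refined decision beats all the revenue-ordered assortments. Instances with one product show that $x/D(x)$ is nondecreasing. Next, suppose $D(s_1)<D(s_0)$ with $0<s_0<s_1$. Since $D(x)\ge x$, there is $s_2>s_1$ with $D(s_2)\ge D(s_0)$. Take products with utilities $s_0$ and $s_2-s_0$ and revenues $1$ and $0$. Filling them in this order up to total utility $s_1$ beats every revenue-ordered assortment. Hence $D$ is nondecreasing.

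Finally, let $0<s_0<s_1<s_2$, and let $a+px$ be the line that agrees with $D$ at $s_0$ and $s_2$. The two monotonicity properties give $a,p\ge0$. Take products with utilities $s_0$ and $s_2-s_0$ and revenues $p+a/s_0$ and $p$. Each nonempty revenue-ordered assortment earns $1$, and filling up to $s_1$ earns $(a+ps_1)/D(s_1)$. Thus $D(s_1)\ge a+ps_1$, which proves concavity.
\end{proof}

The cases $z(x)\propto e^{\alpha x}$ with $\alpha>0$ and $z(x)\propto x^{1-\gamma}$ with $\gamma>1$ correspond to the hardness results of \citet{goutam2019} and \citet{davis2014}. The proof also shows that every one-level model with choice overload is hard.

Call a $k$-level model \emph{symmetric} if $\Pi_i(x)=\pi_i(1,x)$ for a continuous map $\pi$ from $\R_+^{k+1}\setminus\{0\}$ to the probability vectors on $\{0,\dots,k\}$ with the following properties:
\begin{itemize}
\item $\pi_i(x)>0$ if and only if $x_i>0$;
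\item $\pi$ commutes with permutations of the coordinates, and $\pi(tx)=\pi(x)$ for $t>0$;
\item $\pi$ is regular, meaning that $\pi_i$ is nonincreasing in $x_j$ for $j\ne i$.
\end{itemize}
For example, the customer may select the level or outside option that maximizes $\log x_i+\varepsilon_i$, where the noise vector $\varepsilon$ is exchangeable and has a positive density. The next result is a computational counterpart of the characterization of the logit model by \citet{yellott1977}.

\begin{theorem}\label{thm:sym}
A symmetric model with $k\ge2$ is exact if and only if it is a nested logit model $\pi_i(x)=x_i^\gamma/\sum_{h=0}^kx_h^\gamma$ with $0<\gamma\le1$.
\end{theorem}

\begin{proof}
Assume exactness. Fix $j$ and $x\ne0$ with $x_j=0$. For $s>0$ and $i\ne j$, put $L_i(s)=\pi_i(x)-\pi_i(x+se_j)\ge0$, and let $L(s)=\sum_{i\ne j}L_i(s)=\pi_j(x+se_j)>0$. We claim that $L_i/L$ is nondecreasing. This is clear if $x_i=0$. Otherwise, by permuting and scaling, we may assume $i=0$ and $x_0=1$.

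Give each level $h\notin\{0,j\}$ with $x_h>0$ one product of utility $x_h$ and revenue $1$. Give level $j$ one product of utility $s$ and revenue $p\in(0,1)$. The revenue of an assortment is $1-\pi_0-(1-p)\pi_j$, so by regularity it is optimal to offer all products of revenue $1$. Hence
\[
 \OPT=1-\pi_0(x)+\max\{0,\;L_0(s)-(1-p)L(s)\}.
\]
By Lemma~\ref{lem:witness} this is nondecreasing in $s$. So once $L_0/L$ exceeds $1-p$, it stays above $1-p$. As $p$ is arbitrary, the claim follows.

The ratios $L_i/L$ are nondecreasing and sum to one, so they are constant. As $s\to\infty$ we have $\pi(x+se_j)=\pi(x/s+e_j)\to e_j$, so $L_i/L=\pi_i(x)$. Thus $\pi_i(x+se_j)=\pi_i(x)(1-L(s))$ for all $i\ne j$. It follows that, for $x_i,x_h>0$, the ratio $\pi_i/\pi_h$ does not depend on the other coordinates. By symmetry and scale invariance it equals $f(x_i/x_h)$ for a single continuous function $f>0$. Comparing three coordinates gives $f(st)=f(s)f(t)$, so $f(t)=t^\gamma$. Continuity of $\pi$ at $x_i=0$ gives $\gamma>0$, and Theorem~\ref{thm:one} applied to one level gives $\gamma\le1$.

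The converse is essentially due to \citet{davis2014}. With $R=\OPT$ and $A_i=\sum_{\theta_g=i}y_gr_g$, the inequality $\Rev(y)\le R$ reads $\sum_{i\ge1}(A_i-Rx_i)x_i^{\gamma-1}\le R$, where empty levels contribute zero. Let $M_i\ge0$ be the maximum of the $i$th term over assortments, so that $\sum_iM_i\le R$. The convex function $A_i-Rx_i-M_ix_i^{1-\gamma}$ of $y$ is nonpositive at all assortments. So the $i$th term is at most $M_i$ at every refined decision.
\end{proof}

\subsection{Latent classes and overlapping nests}
We turn to the two models in \eqref{eq:examples}, with the types restricted to an arbitrary set $\Theta$.

\begin{theorem}\label{thm:lc}
The latent class MNL with two classes of positive weight is exact if and only if any two vectors in $\Theta$ are proportional or have disjoint supports.
\end{theorem}

\begin{proof}
Under the condition, either all types lie on the two axes or all are multiples of one vector $v$. In the first case the problem splits into two MNL problems. In the second, after rescaling utilities, it is a one-level problem with $1/D(x)=\sum_i\lambda_iv_i/(1+v_ix)$, and $D$ is concave by concavity of the harmonic mean. Theorem~\ref{thm:one} covers both cases.

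Otherwise, take two nonproportional types whose supports meet. We can name them $v,w$ and number the classes so that $v_1,v_2>0$, $w_2>w_1$ and $v_1w_2>v_2w_1$. Indeed, let $w$ be the type whose ratio of coordinates is farthest from $1$ on the logarithmic scale. Take a product of type $w$, utility $U$ and revenue $\mu$, and put
\[
 \rho_i=\frac{v_i}{1+Uw_i},\qquad R_i=\frac{\mu Uw_i}{1+Uw_i}.
\]
Fix $U$ large enough that $\rho_1>\rho_2$. Offering this product with $s$ units of a product of type $v$ and revenue $1$ earns
\[
 f(s)=\sum_i\lambda_i\frac{R_i+\rho_is}{1+\rho_is},\qquad
 f'(s)=\sum_i\frac{\lambda_i\rho_i(1-R_i)}{(1+\rho_is)^2}.
\]
Give the second product a utility $2s_1$ so small that it earns less than $\lambda_2$ on its own. Choose $\mu>0$ with $f'(s_1)=0$. Since $R_1<R_2$, this forces $R_1<1<R_2$. Then $(1+\rho_2s)^2f'(s)$ is strictly decreasing, so $f(s_1)>\max\{f(0),f(2s_1)\}$. As $f(0)>\lambda_2$, no assortment earns $f(s_1)$.
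\end{proof}

The cross-nested logit model is hard in general \citep{lemai2023}, but it tolerates some variation among products.

\begin{theorem}\label{thm:cnl}
Let $0<\gamma<1$ and $z>0$. The cross-nested logit model is exact if all types are positive vectors and
\[
 \frac{v_i\,v'_h}{v_h\,v'_i}<\frac{2-\gamma}{2-2\gamma}\qquad\text{for all }v,v'\in\Theta\text{ and all nests }i,h.
\]
\end{theorem}

\begin{proof}
Let $y$ be a refined optimum, with value $R$. We may assume $R>0$. Put $N_i=\sum_gy_gv_{gi}(r_g-R)$. Then $y$ also maximizes $\Phi=\sum_iN_i\xi_i^{\gamma-1}$, with value $zR>0$. In particular, $y$ uses a product with $r_g>R$. It uses none with $r_g<R$, because removing all of these would make each $N_i$ larger and positive and each $\xi_i$ smaller. Hence the numbers $\mu_i=N_i/\xi_i$ are positive, and
\[
 \frac{\mu_i}{\mu_h}=\frac{N_i}{N_h}\cdot\frac{\xi_h}{\xi_i}
 \le\max_g\frac{v_{gi}}{v_{gh}}\cdot\max_g\frac{v_{gh}}{v_{gi}}<\frac{2-\gamma}{2-2\gamma}.
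\]
Suppose $g$ is fractional, and put $p=r_g-R$ and $\rho_i=v_{gi}/\xi_i$. Then
\[
 \frac{\partial\Phi}{\partial y_g}=\sum_i\xi_i^\gamma\rho_i\bigl(p-(1-\gamma)\mu_i\bigr),\qquad
 \frac{\partial^2\Phi}{\partial y_g^2}=(1-\gamma)\sum_i\xi_i^\gamma\rho_i^2\bigl((2-\gamma)\mu_i-2p\bigr).
\]
The first derivative vanishes, so $2p\le(2-2\gamma)\max_i\mu_i<(2-\gamma)\min_i\mu_i$. The second derivative is therefore positive, a contradiction.
\end{proof}

\subsection{A growing number of levels}
Theorem~\ref{thm:main}(a) needs a fixed rank, and its exponent must grow linearly with the rank. The PALM itself shows this, so the threshold enumeration of \citet{bst2026} is optimal up to a constant factor in the exponent.

\begin{theorem}\label{thm:many}
The assortment problem under the PALM is NP-hard when $k$ is part of the input, even with one product per level. Under the exponential time hypothesis there is $c>0$ such that, for every sufficiently large $k$, no algorithm solves the $k$-level problem in time $n^{ck}L^{O(1)}$, where $L$ is the largest bit length of an input number.
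\end{theorem}

\begin{proof}
Take a \textsc{Subset Sum} instance with $N$ positive integers and target $t$, and let $W$ be $t$ plus the sum of the integers. Split the integers into $k-1$ groups of nearly equal size. Let $\mathcal W_i$ be the set of subset sums of group $i$, including $0$. Put $\epsilon=1/(KW^3)$ for a large absolute constant $K$.

We build a PALM instance with $z=1$ and levels $0,\dots,k-1$. Level $0$ has one product, with utility $\epsilon^3$ and revenue $\epsilon^{-3}$. For consecutive elements $w<w'$ of $\mathcal W_i$, level $i$ has a product with utility $\epsilon(w'-w)$ and revenue $1+\epsilon(t-(w+w')/2)$. These revenues are positive and strictly decreasing in $w$. So a threshold in level $i$ amounts to a choice of $w_i\in\mathcal W_i$, and gives
\[
 x_i=\epsilon w_i,\qquad A_i=\sum u_gr_g=\epsilon w_i+\epsilon^2(tw_i-w_i^2/2).
\]
By Theorem~\ref{thm:palm} and Proposition~\ref{prop:order}, some optimal assortment has this form. It contains the product of level $0$, since that product alone earns more than $1/2$ and assortments without it earn $O(\epsilon W)$.

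Let $s=\sum_iw_i$, so that $D=1+\epsilon^3+\epsilon s$. Level $i\ge1$ is reached with probability $1-\epsilon\sum_{1\le h<i}w_h+O(\epsilon^2W^2)$. Hence, with absolute implied constants,
\begin{align*}
 D\cdot\Rev&=1+\epsilon s+\epsilon^2\Bigl(ts-\frac12\sum_iw_i^2-\sum_{h<i}w_hw_i\Bigr)+O(\epsilon^3W^3),\\
 \Rev&=1+\frac{\epsilon^2}{2}\bigl(t^2-(s-t)^2\bigr)+O(\epsilon^3W^3).
\end{align*}
For large $K$ the last error is below $\epsilon^2/8$. So we have a yes-instance if and only if $\OPT>1+\epsilon^2(t^2/2-1/4)$.

Taking $k=N+1$ proves NP-hardness. Under the exponential time hypothesis, the sparsification lemma of \citet{ipz2001} and the standard reduction from 3-SAT give $c'>0$ such that \textsc{Subset Sum} with $N$ integers of $O(N)$ bits cannot be solved in time $O(2^{c'N})$. For fixed $k$, our instance has $n=O(2^{N/(k-1)})$ and $L=O(N)$. Building it and evaluating one assortment take time $nN^{O(1)}$. An algorithm with $c=c'/4$ would thus solve \textsc{Subset Sum} in time $2^{c'N/2}N^{O(1)}$ once $k$ is large.
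\end{proof}

\section{Concluding remarks and future research}\label{sec:conclusion}
For divisible choice models of finite rank, an economic property and a computational one coincide. Optimal assortments can be found efficiently exactly when the firm can never gain by making a product less attractive. The method of \citet{bst2026} is thus complete for this class, and a single instance with a refinement gap is enough to prove that a model is NP-hard.

The result has limits that suggest further questions. Our hardness is numerical and does not exclude approximation schemes, which exist for example with a fixed number of latent classes \citep{desir2022}. When the rank grows, exactness no longer decides the matter: the nested logit problem stays polynomial in the number of nests, whereas the PALM becomes hard, and we do not know a general criterion that separates the two behaviors. Finally, Theorem~\ref{thm:card} covers cardinality constraints in $k$-level models. It would be interesting to find the corresponding dichotomy for general models of finite rank, and for matroid constraints.

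\end{document}
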